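# WHAT ADAPTIVE SLICING ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sliced inverse regression with adaptive slicing chooses slices and directions together by maximizing a penalized trace. We ask what it estimates for a continuous response and a fixed number of predictors with finite moments. The growth of the criterion is governed by a conditional sub-Gaussian norm, whose largest value over standardized directions we call $\sigma_*$. If the inverse mean is constant, a penalty of $c\log n$ per slice selects $n^{(1-c/\sigma_*^2)_++o_p(1)}$ slices. For normal predictors and $c=1$, the one-direction estimator approaches the central subspace under every form of dependence, and no larger $c$ has this property. In single-index models with normal predictors and a sufficiently smooth inverse density, the global maximizer then has error $n^{-(1-1/\sigma_*^2)/2+o_p(1)}$. Without smoothness, its error can decay more slowly than every power of $n$, even where fixed slicing is $\sqrt n$-consistent.

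**Key words and phrases:** BIC, change points, large deviations, SIR, sub-Gaussian norm, trace maximization.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ with a few linear combinations that retain its information about a response $Y$. Its target is the central subspace $\mathcal S_{Y|X}$ (Cook (1998)). The sliced inverse regression (SIR; Li (1991)) estimates this subspace from the means of $X$ within slices of $Y$. With fixed slices, it learns nothing from the population means when $\mathrm E(X\mid Y)$ is constant. This defect led to the sliced average variance estimation (SAVE; Cook and Weisberg (1991)), directional regression (Li and Wang (2007)), and methods based on the whole distribution (Zhu and Zeng (2006)).

The standard theory of the SIR allows many slices and many predictors, but its slices are determined by the responses alone (Zhu and Ng (1995); Lin, Zhao and Liu (2018); Huang, Tian and Lin (2023)). Building on Jiang, Ye and Liu (2015), Wang (2022) proposed the SIR with adaptive slicing (SIR-AS), which maximizes a penalized trace over both slices and directions. That paper proves slicing consistency for a response with finite support, and treats the SIR-AS as an estimator of the usual SIR subspace. Its algorithm, however, can cut between any two ordered observations. Does the method still have the same target when the response is continuous?

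The closest work concerns change points. For independent, identically distributed, centered variables with exponential moments, Shao (1995) showed that the largest standardized sum over an interval is asymptotic to $(2m\log n)^{1/2}$, where $m$ is the one-sided sub-Gaussian variance. Kabluchko and Wang (2014) obtained limit distributions for this maximum. These results indicate when noise can create a first false slice. The theory of penalized segmentation uses penalties large enough to control such slices (Yao (1988); Boysen et al. (2009); Verzelen et al. (2023)). We need the opposite regime, with polynomially many false slices and a direction optimized jointly with them. To our knowledge, neither the number of slices nor the resulting estimator has been determined in that regime.

We show that the target does change, and that the false slices carry information. Section 2 reviews the SIR-AS, and Section 3 identifies the norm that governs its criterion. Section 4.1 gives the target and the number of slices. For normal predictors, Section 4.2 proves consistency of one direction without any condition on the link, and Section 4.3 gives exact error exponents in single-index models. Examples and a discussion follow in Sections 5 and 6. The Supplementary Material contains all proofs.

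We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\varphi$ for the standard normal density. The abbreviation "whp" means with probability tending to one. The distribution of $(X,Y)$ is fixed as $n\to\infty$.

## 2. Review of the SIR-AS

We assume throughout that

**(C1)** $Y$ has a continuous distribution function, and $X$ has a nonsingular covariance matrix $\Sigma$ and finite moments of all orders.

Some results also require that

**(C2)** $X$ is normal and $p\ge2$.

Let $Z=\Sigma^{-1/2}\{X-\mathrm E(X)\}$. Under (C2), let $P$ be the projection onto $\mathcal S_{Y|Z}$ and let $Q=I-P$. Then $QZ$ is independent of $(PZ,Y)$.

Sort an independent sample of size $n$ by its responses, and let $\mathbf Z$ have the sorted rows $z_1^\top,\dots,z_n^\top$. These rows are independent given the responses. A slicing scheme $\mathcal S$ partitions $\{1,\dots,n\}$ into $|\mathcal S|$ intervals. Let $\Pi_{\mathcal S}$ be the projection that averages within slices, and let $\Pi_0$ average over the whole sample. Put $T=\mathbf Z^\top(I-\Pi_0)\mathbf Z/n$ and $\tau=c\log n$, where $c>0$. For a $p\times d$ matrix $A$, define

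$$J(A,\mathcal S)=\|(\Pi_{\mathcal S}-\Pi_0)\mathbf ZA\|^2-\tau(|\mathcal S|-1),\qquad J(A)=\max_{\mathcal S}J(A,\mathcal S).\tag{2.1}$$

The SIR-AS maximizes (2.1) subject to $A^\top TA=I_d$ and reports the span of $\Sigma^{-1/2}\hat A$. When $c=d$, this is exactly the Bayesian information criterion (BIC) problem (4.2) of Wang (2022), including its sample standardization. The frame $\alpha$ used there corresponds to $A=\Sigma^{1/2}\hat\Sigma^{-1/2}\alpha$, where $\hat\Sigma$ is the sample covariance matrix. When $d=1$, we write $a$ for $A$.

Algorithm 1 of Wang (2022) maximizes alternately over $\mathcal S$ and $a$. We stop it when updating $\mathcal S$ no longer increases the criterion, which happens after finitely many steps. We call the following starting values *admissible*:

1. a direction drawn independently of the data from a fixed density on the sphere;
2. the SIR direction from a fixed number $H\ge2$ of quantile slices, except when all $H$ population slice means of $Z$ vanish although $\mathrm E(Z\mid Y)$ does not.

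## 3. The Sub-Gaussian Norm Principle

For a random variable $\xi$, let $\sigma[\xi]$ be the least $s\in[0,\infty]$ such that

$$\mathrm E(e^{t\xi}\mid Y)\le e^{s^2t^2/2}\quad\text{almost surely, for every }t\ne0.$$

This is a conditional version of the usual sub-Gaussian norm (Buldygin and Kozachenko (2000)). Define

$$\sigma(a)=\sigma[a^\top Z],\qquad \sigma(A)=\sup_{\|v\|=1}\sigma(Av),\qquad \sigma_*=\sup_{\|a\|=1}\sigma(a).$$

**Lemma 1.** *(i) The set $F=\{a:\sigma(a)<\infty\}$ is a subspace on which $\sigma$ is a norm. We have $\sigma(a)\ge\|a\|$, and $\mathrm E(a^\top Z\mid Y)=0$ for $a\in F$.*

*(ii) Under (C2), $\sigma(a)^2=\sigma(Pa)^2+\|Qa\|^2$. Moreover, $\sigma(a)=\|a\|$ if and only if $a^\top Z$ is independent of $Y$. Unless $X$ and $Y$ are independent, such vectors $a$ form a Lebesgue null set.*

The reason for the second assertion in (ii) is simple. The conditional moment generating functions average to a normal one. Unless they all equal it, some must exceed it.

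Let $\gamma(s)=(1-c/s^2)_+$, with $\gamma(\infty)=1$.

**Proposition 1.** *Fix $0<s<\infty$ and $\epsilon>0$.*

*(a) Whp, $J(A)\le n^{\gamma(s)+\epsilon}$ for all $A$ with $\sigma(A)\le s$.*

*(b) If $s^2>c$ and $\mathcal K$ is a compact subset of $\{a:\sigma(a)>s\}$, then whp $J(a)\ge n^{\gamma(s)}$ for all $a\in\mathcal K$.*

The lower bound comes from slices with about $\log n$ observations whose means are unusually large. The frequency of these slices depends on the whole conditional distribution.

## 4. Theoretical Properties

### 4.1. The target and the number of slices

**Theorem 1.** *Let $1\le d\le p$ and $c>0$, and let $(\hat A,\hat{\mathcal S})$ be a global maximizer.*

*(i) If $c<\sigma_*^2$, then $\sigma(\hat A)\to\sigma_*$ in probability.*

*(ii) If $\mathrm E(Z\mid Y)=0$, then*

$$\frac{\log|\hat{\mathcal S}|}{\log n}\to\Big(1-\frac c{\sigma_*^2}\Big)_+\quad\text{in probability}.$$

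*(iii) If $c>\sigma_*^2$, then $|\hat{\mathcal S}|=1$ whp.*

Thus the SIR-AS seeks a direction of largest conditional sub-Gaussian norm. A direction with a nonconstant inverse mean has infinite norm, but directions with constant inverse means are ranked as well. With $p=1$ and $Y$ independent of $X$, part (ii) gives the exact exponent of the number of false change points in pure noise.

### 4.2. Consistency for every link

**Theorem 2.** *Assume (C2), and that $X$ and $Y$ are not independent. Let $d=1$ and $0<c\le1$. Let $\hat a$ be either a global maximizer or the output of the alternating algorithm from an admissible start. Then $\|Q\hat a\|\to0$ in probability.*

In a single-index model with normal predictors, the unmodified SIR-AS is therefore consistent for the central subspace, whatever the link and the noise. This holds even when the initial SIR estimate is inconsistent. The BIC is exactly critical: for every $c>1$, Example 2 gives a model in which only one slice is selected.

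The same criterion can also recover a larger central subspace.

**Corollary 1.** *Assume (C2), let $c=1$, and let $d_0=\dim\mathcal S_{Y|Z}$. Suppose that no nonzero $a\in\mathcal S_{Y|Z}$ makes $a^\top Z$ independent of $Y$. For $j=1,\dots,p-d_0$, let $\hat b_j$ minimize $J(b)$ subject to $b^\top Tb=1$ and $b^\top T\hat b_l=0$ for $l<j$. Then the orthogonal complement of these vectors is consistent for $\mathcal S_{Y|Z}$.*

The exhaustiveness condition of Li and Wang (2007) asks more of the link: the first or second conditional moment of each such $a^\top Z$ must vary.

### 4.3. Rates of convergence

Let $\mathcal S_{Y|Z}=\operatorname{span}(\beta)$, with $\|\beta\|=1$, and put $U=\beta^\top Z$. Consider the condition

**(C3)** given $Y=y$, the variable $U$ has density $e^{-\phi_y}$, where $\phi_y\in C^2(\mathbb R)$ and $|\phi_y''|\le K$ for a constant $K$ not depending on $y$.

It holds, for example, if $Y=f(U)+\varepsilon$, where $f'$ and $f''$ are bounded and continuous and $\varepsilon$ is independent logistic or Student noise.

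**Theorem 3.** *Assume (C2) and (C3), and let $d=c=1$. A global maximizer satisfies*

$$\frac{\log\|Q\hat a\|}{\log n}\to-\frac12\Big(1-\frac1{\sigma_*^2}\Big)\quad\text{in probability}.$$

If also $\mathrm E(Z\mid Y)=0$, Theorems 1 and 3 give

$$\|Q\hat a\|=|\hat{\mathcal S}|^{-1/2+o_p(1)}.$$

None of the selected cuts marks a change in the mean, yet their number acts as the sample size.

Some smoothness is necessary.

**Theorem 4.** *Assume (C2), let $d=c=1$, and let $Y=(U-\mu)^2$ for some $\mu\in\mathbb R$. A global maximizer is consistent, but for every $\epsilon>0$ it satisfies $\|Q\hat a\|\ge n^{-\epsilon}$ whp.*

When $\mu\ne0$, we have $\mathrm E(U;Y\le r^2)=\varphi(\mu-r)-\varphi(\mu+r)\ne0$ for every $r>0$. The SIR with any fixed positive cut points is then $\sqrt n$-consistent. Optimizing the slices destroys this rate.

## 5. Examples

The examples are analytic. In the first three, $Z$ is standard normal and $Y$ depends on $Z$ only through $U$.

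**Example 1. Explicit exponents.** Let $Y$ be uniform on $(0,1)$, and let $\varphi_{1/2}$ be the $N(0,1/2)$ density. Give $U$ the conditional density $\varphi_{1/2}$ when $Y<1/2$, and $2\varphi-\varphi_{1/2}$ otherwise. Then $U$ is standard normal, $\mathrm E(Z\mid Y)=0$, and (C3) holds. We have $2e^{t^2/2}-e^{t^2/4}\le e^{3t^2/4}$, with agreement to second order at zero, so $\sigma_*^2=3/2$. For $d=c=1$, the global maximizer has $n^{1/3+o_p(1)}$ slices and error $n^{-1/6+o_p(1)}$.

**Example 2. Any number of uninformative moments.** Single-index models with many matching inverse moments are studied by Damian et al. (2024). For a simple instance, fix $k\ge2$ and a nonzero smooth function $h$ with compact support. Let $Y$ be uniform on $(0,1)$, and let $U$ have the conditional density

$$\varphi(u)+\delta(2y-1)h^{(k+1)}(u),$$

with $\delta>0$ small. The conditional moments of $Z$ up to order $k$ are those of a standard normal vector. Hence the population kernels of the SIR, the SAVE, and directional regression vanish for every slicing scheme. Nevertheless, Theorems 2 and 3 apply, and the global SIR-AS estimator converges at a polynomial rate.

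Integration by parts gives $\mathrm E(e^{tU}\mid Y)\le e^{t^2/2}(1+C\delta t^2)$, with $C$ free of $\delta$. Thus $1<\sigma_*^2\le1+2C\delta$. For any $c>1$ and sufficiently small $\delta$, Theorem 1(iii) applies. Whp, every direction is then a maximizer.

**Example 3. A symmetric forward regression.** Let $Y=\cos U+\varepsilon$, with standard logistic noise. The conditional density of $U$ is even and at most $e^2\varphi$. Therefore $\mathrm E(e^{tU}\mid Y)\le1+e^2(e^{t^2/2}-1)$, which gives $1<\sigma_*^2\le e^2$. The rate in Theorem 3 is polynomial and strictly slower than $n^{-1/2}$.

**Example 4. Normality matters.** Take $(U,Y)$ from Example 1 and let $Z=(U,W)^\top$. Here $W$ is independent of $(U,Y)$, equals $\pm3$ with probability $1/18$ each, and is zero otherwise. The usual linearity and constant variance conditions hold. Taking $t=2$ shows that $\sigma[W]^2>3/2$, while

$$\sigma(a)^2\le\tfrac32a_1^2+\sigma[W]^2a_2^2.$$

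By Theorem 1(i), the global maximizer with $d=c=1$ converges, up to sign, to the irrelevant direction $(0,1)^\top$.

## 6. Discussion

For a continuous response, adaptive slicing changes what the SIR estimates. Under normality, this change lets one direction detect every form of dependence, but it can slow convergence severely. Without normality, it can select a direction unrelated to the response. Preliminary binning also has statistical consequences. If there are a fixed number of bins and $\mathrm E(Z\mid Y)=0$, the unpenalized part of (2.1) is $O_p(1)$, so one slice is selected whp.

Our results give exponents for fixed $p$. They give neither constants nor limit distributions, and they do not imply good performance in moderate samples. Theorems 3 and 4 concern global maximizers, which the alternating algorithm need not find. For $d\ge2$, Theorem 1 does not determine the whole fitted subspace. We have not analyzed the SAVE with adaptive slicing.

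## Supplementary Material

Constants $C$ may change from line to line. For $u\in\mathbb R^n$, put

$$V(u)=V_c(u)=\max_{\mathcal S}\{\|\Pi_{\mathcal S}u\|^2-\tau(|\mathcal S|-1)\}.$$

This function is nonnegative, even, and convex. With $\bar z$ the mean of the $z_i$, we have $J(a)=V(\mathbf Za)-n(a^\top\bar z)^2$. We repeatedly use $T=I+O_p(n^{-1/2})$ and $n\|\bar z\|^2=O_p(1)$. On bounded sets, $J(a)$ and $V(\mathbf Za)$ are Lipschitz in $a$ with constant $O_p(n)$.

### S1. Proof of Lemma 1

The functional $\sigma[\cdot]$ is homogeneous, and it is subadditive by Hölder's inequality. If $\sigma(a)<\infty$, expansion at $t=0$ gives $\mathrm E(a^\top Z\mid Y)=0$ and $\mathrm E\{(a^\top Z)^2\mid Y\}\le\sigma(a)^2$. This proves (i). In particular, $\{\sigma\le s\}$ is compact and convex, and $\{\sigma>s\}$ is open.

The first identity in (ii) follows from the independence of $QZ$ and $(PZ,Y)$. The variable $\mathrm E(e^{ta^\top Z}\mid Y)$ has mean $e^{t^2\|a\|^2/2}$. If $\sigma(a)=\|a\|$, it equals this mean almost surely for each $t$, which gives independence. The converse is immediate.

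If $X$ and $Y$ are dependent, there is a Borel set $B$ for which the analytic function

$$a\mapsto\mathrm E(e^{a^\top Z};Y\in B)-\Pr(Y\in B)e^{\|a\|^2/2}$$

is not identically zero. Its zero set is null and contains every $a$ with $\sigma(a)=\|a\|$. ∎

### S2. Proof of Proposition 1

**Lemma S1.** *Suppose that, given the responses, an $n\times k$ array $(u_{il})$ has independent rows, and each entry has moment generating function at most $e^{s^2t^2/2}$. For intervals $B$, define*

$$g(B)=\max_{l\le k}\frac{(\sum_{i\in B}u_{il})^2}{|B|},\qquad V^*=\max_{\mathcal S}\Big\{\sum_{B\in\mathcal S}g(B)-\tau(|\mathcal S|-1)\Big\}.$$

*For $q\ge1$ and $\epsilon>0$, we have $\|V^*\|_{L^q}\le Cn^{\gamma(s)+\epsilon}$, where $C$ depends only on $k,s,c,q,\epsilon$. If $c>s^2$, then $V^*=o_p(\log n)$.*

*Proof.* Condition on the responses. Fix $s_1>s$ and $\rho>1$ with $\rho s^2<s_1^2$. Let $L_b$ be the maximum of $g$ over intervals ending at $b$, and $R_b$ its maximum over intervals starting at $b+1$. Apply the exponential maximal inequality to the lengths in each range $[\rho^j,\rho^{j+1})$. This gives

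$$\Pr(L_b>x)\le C(\log n)e^{-x/(2\rho s^2)}.$$

Hence $\mathrm Ee^{L_b/(2s_1^2)}\le C\log n$, and likewise for $R_b$. Because $L_b$ and $R_b$ are independent,

$$\Pr(L_b+R_b>2\tau)\le\pi_n:=C(\log n)^2n^{-c/s_1^2}.$$

Call adjacent intervals $B,B'$ a *profitable pair* if $g(B)+g(B')>2\tau$. Let $N$ be the largest number of disjoint profitable pairs. In any scheme, set aside the first slice, and also the last if the number of slices is even. Pair the others consecutively. The penalty covers $2\tau$ for each pair, so

$$V^*\le R_0+L_n+2N\max_Bg(B).\tag{S1}$$

If $c>s^2$, take $s_1^2<c$. Then $N=0$ whp and $R_0+L_n=O_p(\log\log n)$, proving the last assertion.

In general, let $t_0=0$, and let $t_j$ be the first $t$ for which $(t_{j-1},t]$ contains a profitable pair, or infinity if there is none. Exactly $N$ of the stopping times $t_1,t_2,\dots$ are finite. Put $\ell=\lfloor1/(2\pi_n)\rfloor$, which is positive for large $n$. Given the past, the next gap is at most $\ell$ with probability at most $1/2$.

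If $N\ge j\ge4n/\ell$, at least $3j/4$ of the first $j$ gaps are at most $\ell$. The Azuma–Hoeffding inequality bounds the probability of this by $e^{-j/8}$. Thus $\|N\|_{L^{2q}}\le C(1+n\pi_n)$. A union bound gives $\|\max_Bg(B)\|_{L^{2q}}\le C\log n$. Substitute these bounds in (S1) and take $s_1$ close to $s$. ∎

*Proof of (a).* For any $s'>s$, the set $\{\sigma\le s\}$ lies in the convex hull of finitely many points $a_l$ with $\sigma(a_l)\le s'$. Set $u_{il}=a_l^\top z_i$. Whenever $\sigma(A)\le s$, convexity gives $\|A^\top\sum_{i\in B}z_i\|^2/|B|\le g(B)$. Therefore

$$\sup_{\sigma(A)\le s}J(A)\le V^*.\tag{S2}$$

Apply Lemma S1 with $s'$ close to $s$.

*Proof of (b).* By compactness, it suffices to prove the bound on a neighborhood of each $a_0\in\mathcal K$. We may take $Y$ uniform on $(0,1)$. Let $\nu_y$ be the conditional law of $Z$, and choose $s<s_1<\sigma(a_0)$. After changing the sign of $a_0$ if necessary, there is a $t>0$ such that

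$$\int e^{ta_0^\top z}\,d\nu_y(z)>e^{s_1^2t^2/2}\tag{S3}$$

on a set of $y$ of positive measure.

Fix such a $y$, and let $S_k$ be the sum of $a_0^\top z$ over $k$ independent draws from $\nu_y$. If $\Pr(S_k>v)\le e^{-v^2/(2ks_1^2)}$ for all $k$ and $v>0$, integration gives

$$\mathrm Ee^{tS_k}\le1+ts_1\sqrt{2\pi k}\,e^{ks_1^2t^2/2}.$$

Taking $k$th roots contradicts (S3). Hence there are an integer $k$ and positive rationals $x,M$ such that the open convex set $O=\{z:a_0^\top z>x,\ \|z\|<M\}$ satisfies

$$\Pr(\text{the mean of }k\text{ draws lies in }O)>e^{-kx^2/(2s_1^2)}.\tag{S4}$$

By countability, one triple $(k,x,M)$ works on a set of $y$ of positive measure.

Choose $x_1\in(xs/s_1,x)$. For all $a$ in a neighborhood of $a_0$, we have $a^\top z\ge x_1$ on $O$. Let $m$ be the least multiple of $k$ with $mx_1^2\ge2\tau+1$, and divide $(0,1)$ into $\lfloor n/m\rfloor$ equal cells. Call a cell *good* if the law of $Z$, given that $Y$ is in the cell, satisfies (S4).

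By Lebesgue differentiation, for almost every $y$ the law for the cell containing $y$ converges weakly to $\nu_y$. The portmanteau theorem and Fatou's lemma show that the proportion of good cells is eventually bounded away from zero.

Let $N$ count the good cells that contain exactly $m$ observations and have mean in $O$. A cell contains exactly $m$ observations with probability asymptotic to $(2\pi m)^{-1/2}$. Split these observations into groups of $k$ and use the convexity of $O$. This gives

$$\mathrm EN\ge C^{-1}nm^{-3/2}e^{-mx^2/(2s_1^2)}=n^{1-cx^2/(x_1s_1)^2-o(1)},$$

so $\mathrm EN/n^{\gamma(s)}\to\infty$.

Two given cells both contain $m$ observations with probability asymptotic to $(2\pi m)^{-1}$, and their contents are independent given the counts. Thus $\operatorname{Var}(N)\le\mathrm EN+o\{(\mathrm EN)^2\}$, and $N\ge\mathrm EN/2$ whp. Making each counted cell a slice requires at most $2N$ cuts. Throughout the neighborhood,

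$$J(a)\ge N(2\tau+1)-2N\tau-O_p(1)=N-O_p(1).\qquad∎$$

### S3. Proof of Theorem 1

Let $J_c^*\ge0$ be the constrained maximum. Suppose $c<s^2<\sigma_*^2$. Apply Proposition 1(b) near a unit vector with $\sigma>s$, normalize that vector, and extend it to a $T$-orthonormal frame. This gives

$$J_c^*\ge n^{\gamma(s)}\quad\text{whp}.\tag{S5}$$

Proposition 1(a) now excludes $\sigma(\hat A)\le s'$ for every $s'<s$. If $\sigma_*<\infty$, every feasible $A$ also satisfies $\sigma(A)\le\sigma_*\{1+o_p(1)\}$. This proves (i).

For $0<c'<c$, evaluating the criterion with penalty $c'$ at $(\hat A,\hat{\mathcal S})$ gives

$$(c-c')(|\hat{\mathcal S}|-1)\log n\le J_{c'}^*.$$

When $\sigma_*<\infty$, Proposition 1(a) yields the upper bound in (ii) on letting $c'\uparrow c$ and $s\downarrow\sigma_*$. When $\sigma_*=\infty$, that bound is trivial. If $\sigma_*^2<c'<c$, then (S2) and Lemma S1 give $J_{c'}^*=o_p(\log n)$, proving (iii).

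Finally, suppose $\mathrm E(Z\mid Y)=0$, and put $G=\max_B\|\sum_{i\in B}z_i\|^2/|B|$. The Marcinkiewicz–Zygmund inequality, applied given the responses, yields

$$\mathrm E\Big\|\sum_{i\in B}z_i\Big\|^{2q}\le C_q|B|^{q-1}\sum_{i=1}^n\mathrm E\|z_i\|^{2q}.$$

Hence $\mathrm EG^q\le C_qn^3$ for every $q\ge1$, so $G\le n^\epsilon$ whp for every $\epsilon>0$. Since $J_c^*\le O_p(1)|\hat{\mathcal S}|G$, the lower bound in (ii) follows from (S5) when $c<\sigma_*^2$. It is trivial otherwise. ∎

### S4. Proofs of Theorem 2 and Corollary 1

*The starting value.* Denote the normalized start by $a^{(0)}$. We claim that it either approaches a compact set on which $\sigma=\infty$, or has, up to sign, an absolutely continuous limit law on the sphere. A random start has the second property. A SIR start with a nonzero population kernel has the first, by Lemma 1(i).

It remains to consider a SIR start with $\mathrm E(Z\mid Y)=0$. Replacing sample quantiles by population quantiles moves $O_p(\sqrt n)$ observations, selected by their responses. The change in each slice sum has conditional mean zero. By the Cauchy–Schwarz inequality, its conditional second moment is $O_p(n^{3/4})$, so it is negligible.

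The standardized slice sums therefore converge to independent nonsingular normal vectors $\xi_1,\dots,\xi_H$, and the rescaled kernel converges to $\sum_h(\xi_h-\bar\xi)(\xi_h-\bar\xi)^\top$. The law of $(\xi_h)$ is equivalent to the standard normal law, under which the leading eigenvalue is simple and its eigenvector is uniform. This proves the claim.

*A stationarity inequality.* For either estimator, $J(\hat a)\ge J(a^{(0)})$; for a global maximizer, take any random start. Also, each of $\hat a$ and $\hat{\mathcal S}$ is optimal given the other. The positive semidefinite matrix $M=\mathbf Z^\top(\Pi_{\hat{\mathcal S}}-\Pi_0)\mathbf Z$ thus satisfies $M\hat a=\lambda T\hat a$, with $\lambda=\hat a^\top M\hat a$. From $b^\top Mb\ge2b^\top M\hat a-\lambda$, we obtain

$$b^\top T\hat a\ge1\quad\Longrightarrow\quad J(b)\ge J(\hat a).\tag{S6}$$

*The case $\sigma_*=\infty$.* The subspace $F$ is proper, and hence null. The claim and Proposition 1(b) give $J(\hat a)\ge n^{1-\epsilon}$ whp, for every $\epsilon>0$.

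If $\|Q\hat a\|\ge\delta$, put $b=2Q\hat a/(\delta\|Q\hat a\|)$. Then $\sigma(b)=2/\delta$ and $b^\top T\hat a\ge2-o_p(1)$. Because $\gamma(2/\delta)<1$, (S6) and Proposition 1(a) show that $\Pr(\|Q\hat a\|\ge\delta)\to0$.

*The case $\sigma_*<\infty$.* Now $\sigma$ is continuous. Since $c\le1$, the function $\gamma$ is strictly increasing on $[1,\infty)$. Apply Proposition 1 on a finite grid of values of $s$. For each $\eta>0$, whp,

$$\|a\|\le2,\quad\sigma(a)\ge1+\eta,\quad J(b)\ge J(a)\quad\Longrightarrow\quad\sigma(b)\ge\sigma(a)-\eta.\tag{S7}$$

By Lemma 1(ii), the limit in distribution of $\sigma(a^{(0)})$ exceeds one almost surely. Thus (S7) gives

$$\lim_{\eta\downarrow0}\liminf_n\Pr\{\sigma(\hat a)\ge1+\eta\}=1.$$

Work on this event for a fixed $\eta$. Put $x=P\hat a$, $w=Q\hat a$, and

$$\kappa=\frac{\sigma(x)^2}{\|x\|^2},\qquad D=\frac{\|x\|^2}\kappa+\|w\|^2,\qquad b=\frac{x/\kappa+w}D.$$

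Here $x\ne0$ whp, and $\sigma(\hat a)^2/\|\hat a\|^2\le\kappa\le\sigma_*^2$. We have $b^\top\hat a=1$ and, by Lemma 1(ii), $\sigma(b)^2=1/D$. Rescaling $b$ by $1+o_p(1)$ makes (S6) applicable. Then (S7), with arbitrarily small tolerance, gives $D\sigma(\hat a)^2\le1+o_p(1)$. On the other hand,

$$D\sigma(\hat a)^2=\|\hat a\|^4+\|w\|^2(1-1/\kappa)\{\sigma(\hat a)^2-\|\hat a\|^2\}.$$

The coefficient of $\|w\|^2$ is bounded away from zero, and $\|\hat a\|\to1$. Hence $w\to0$ in probability. ∎

*Proof of Corollary 1.* By a dimension count, each constraint set contains a vector with $Pb=0$, and hence with $\sigma(b)=1+o_p(1)$. Proposition 1(a) gives $J(\hat b_j)\le n^\epsilon$ whp, for every $\epsilon>0$.

On the compact set $\{\|b\|=1,\ \|Pb\|\ge\delta\}$, we have $\sigma>1$. By lower semicontinuity, $\sigma>s$ on a compact neighborhood of this set, for some $s>1$. Proposition 1(b) excludes $\hat b_j$ from that neighborhood whp. Thus $P\hat b_j\to0$. The $\hat b_j$ are asymptotically orthonormal, which completes the proof. ∎

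### S5. Proof of Theorem 3

By Lemma 1, $\sigma_*=\sigma(\beta)>1$. Write $\gamma=\gamma(\sigma_*)$ and $I_n=[1-n^{-1/3},1+n^{-1/3}]$. Let $u=\mathbf Z\beta$. For a unit vector $e\perp\beta$, let $w=\mathbf Ze$, which is standard normal and independent of $u$ and the responses. For vectors, $\sigma[\cdot]$ denotes a common bound for the entries.

*Step 1. The score.* Put $\psi_i=\phi_{y_i}'(u_i)$. By (C3),

$$e^{-\phi_y(x)+h\phi_y'(x)}\le e^{Kh^2/2}e^{-\phi_y(x-h)}.\tag{S8}$$

Multiply by $e^{tx}$ and integrate over $x$. It follows that $\sigma[\psi]^2\le K$ and, when $\sigma_*<\infty$,

$$\sigma[tu+h\psi]^2\le t^2\sigma_*^2+2th+Kh^2.\tag{S9}$$

Dividing (S8) by $e^{Kh^2/2}$ and integrating over $h$ shows also that $e^{-\phi_y}\le\sqrt{K/(2\pi)}$.

*Step 2. A measure-preserving path.* We adapt the Maurey–Pisier interpolation (Pisier (1986)), replacing its rotation with a Hamiltonian flow (see Neal (2011)). Solve

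$$\dot u_i(t)=w_i(t),\qquad\dot w_i(t)=-\phi_{y_i}'\{u_i(t)\},\qquad(u(0),w(0))=(u,w).$$

The vector field is globally Lipschitz. The flow preserves volume and each $\phi_{y_i}(u_i)+w_i^2/2$. Therefore $(u(t),w(t))$ has the same conditional law as $(u,w)$. Taylor's formula gives

$$u_i(\theta)=u_i+\theta w_i-\frac{\theta^2}2\psi_i-\int_0^\theta\frac{(\theta-t)^2}2\phi_{y_i}''\{u_i(t)\}w_i(t)\,dt.$$

Because $w_i(t)$ is standard normal and independent of $u_i(t)$, Jensen's inequality bounds the sub-Gaussian norm of the integral by $K\theta^3/6$. For $0<\theta\le1$ and $\eta=1-\cos\theta$, we conclude that

$$u(\theta)=u\cos\theta+w\sin\theta+\eta(u-\psi-\Delta),\qquad\sigma[\Delta]\le C\theta,\tag{S10}$$

where $\Delta_i$ depends only on observation $i$.

If $\mathcal S$ is optimal for a vector $v$, then $\tau(|\mathcal S|-1)\le\|\Pi_{\mathcal S}v\|^2$. Hence $\|\Pi_{\mathcal S}v\|^2\le V_{c'}(v)/(1-c')$ for $0<c'<1$. Let $\Gamma(u)$ be the supremum of $\|\Pi_{\mathcal S}ru\|^2$ over $r\in I_n$ and schemes $\mathcal S$ optimal for $ru$. Then

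$$\Gamma(u)\le\min\Big[\frac{V_{c'}\{(1+n^{-1/3})u\}}{1-c'},\ 4\|u\|^2\Big].$$

If $\sigma_*<\infty$, use Lemma S1 with $c'$ close to one. Otherwise, use the second bound. For every $q\ge1$ and $\epsilon>0$, this gives

$$\|\Gamma(u)\|_{L^q}\le Cn^{\gamma+\epsilon}.\tag{S11}$$

The locally Lipschitz function $V$ has gradient $2\Pi_{\mathcal S}v$ at almost every $v$, where $\mathcal S$ is optimal for $v$. Since $u(t)$ has a density, Fubini's theorem gives, almost surely,

$$V\{ru(\theta)\}-V(ru)=r\int_0^\theta\nabla V\{ru(t)\}^\top w(t)\,dt.$$

Given $u(t)$, the integrand is centered normal with variance at most $4\Gamma\{u(t)\}$. Uniformly in $r\in I_n$ and $e$,

$$\|V\{ru(\theta)\}-V(ru)\|_{L^q}\le C\theta n^{(\gamma+\epsilon)/2}.\tag{S12}$$

*Step 3. Curvature.* For $0<\delta\le1$, put

$$x=r(u\cos\theta+w\sin\theta),\qquad v=r\{(\cos\theta-\delta)u+\delta\psi+w\sin\theta+\delta\Delta\}.$$

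By (S10), $(\delta+\eta)x=\delta ru(\theta)+\eta v$. Convexity yields

$$V(x)\le V\{ru(\theta)\}-\frac\eta\delta\{V(x)-V(v)\}.\tag{S13}$$

If $\sigma_*<\infty$, fix $\delta$ so small that

$$(1-\delta)^2\sigma_*^2+2\delta(1-\delta)+K\delta^2<\sigma_*^2.$$

This is possible because $\sigma_*>1$. If $\sigma_*=\infty$, take $\delta=\cos\theta$, which removes the term in $u$ from $v$. In both cases, Step 1 and (S10) give $\theta_0\in(0,1]$ and $s_0<\sigma_*$ such that $\sigma[v]\le s_0$ for $\theta\le\theta_0$, $r\in I_n$, and large $n$.

Fix $0<\epsilon<\{\gamma-\gamma(s_0)\}/3$, and take an $n^{-3}$-net, of polynomial size, of the parameters $(r,\theta,e)$. Apply Markov's inequality with large $q$ to (S12) and Lemma S1. Whp, at every point of the net,

$$|V\{ru(\theta)\}-V(ru)|\le\theta n^{\gamma/2+\epsilon},\qquad V(v)\le n^{\gamma-\epsilon}.$$

Up to sign, write $\hat a=\hat r(\beta\cos\hat\theta+\hat e\sin\hat\theta)$ with $0\le\hat\theta\le\pi/2$. By Theorem 2 and (S5), whp $\hat r\in I_n$, $\hat\theta\le\theta_0$, and $V(\mathbf Z\hat a)\ge3n^{\gamma-\epsilon}$. Use (S13) at the nearest net point, together with $\eta\ge\theta^2/3$ and the Lipschitz bound. We obtain

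$$V(\mathbf Z\hat a)-V(\hat ru)\le\hat\theta n^{\gamma/2+\epsilon}-\tfrac13\hat\theta^2n^{\gamma-\epsilon}+o_p(1).$$

Let $r_0=(\beta^\top T\beta)^{-1/2}$. Then $|\hat r-r_0|=O_p(\hat\theta n^{-1/2})$. By (S11), replacing $\hat r$ with $r_0$ costs $O_p(\hat\theta n^{\gamma-1/2+\epsilon})$. The centering terms of $J(\hat a)$ and $J(r_0\beta)$ differ by $O_p(\hat\theta)$. Since $\gamma\le1$,

$$J(\hat a)-J(r_0\beta)\le O_p(\hat\theta n^{\gamma/2+\epsilon})-\tfrac13\hat\theta^2n^{\gamma-\epsilon}+o_p(1).\tag{S14}$$

*Step 4. The true direction can be improved.* Choose an optimal scheme $\mathcal S_0$ for $r_0\beta$ as a function of $u$. Put $\tilde u=r_0(I-\Pi_0)u$ and $\Lambda=\|\Pi_{\mathcal S_0}\tilde u\|^2$. Then $\|\tilde u\|^2=n$, and $\Lambda\to\infty$ in probability by Proposition 1(b).

Because $\tau(|\mathcal S_0|-1)\le n$, all but $o(n)$ of the pairs $\{2i-1,2i\}$ lie within a slice. By the density bound in Step 1, whp a fixed positive fraction of these pairs have $|u_{2i}-u_{2i-1}|$ above a positive constant. The within-slice sum of squares therefore satisfies $n-\Lambda\ge n/C$ whp.

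Fix $e$, and let $\tilde w$ be the residual of $w$ after projection onto the constant vector and $\tilde u$. Set $\omega=\|\tilde w\|^2/n$ and $\xi=\tilde w^\top\Pi_{\mathcal S_0}\tilde u$. Then $\omega\to1$ in probability, and $\xi$ is $N(0,\Lambda-\Lambda^2/n)$ given $u$.

The vector $(\tilde u+t\tilde w)/(1+t^2\omega)^{1/2}$ equals $(I-\Pi_0)\mathbf Za$ for a feasible $a$. Keeping $\mathcal S_0$ and taking $t=\xi/(\Lambda\omega)$ gives

$$J(\hat a)-J(r_0\beta)\ge\frac{\Lambda+2t\xi}{1+t^2\omega}-\Lambda=\{1+o_p(1)\}\frac{\xi^2}\Lambda.$$

Thus the left side of (S14) is bounded away from zero in probability. It follows that, whp,

$$n^{-\gamma/2-2\epsilon}\le\hat\theta\le n^{-\gamma/2+3\epsilon}.$$

Since $\|Q\hat a\|=\hat r\sin\hat\theta$ and $\epsilon$ is arbitrarily small, the theorem follows. ∎

### S6. Proof of Theorem 4

Consistency follows from Theorem 2. For the lower bound, we find many ties between slicing schemes and break them using a noise direction.

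*Step 1. A frequent pattern.* Fix $0<\epsilon<1/12$ and put $x_i=\beta^\top z_i-\mu$. The magnitudes $|x_i|$ are increasing. Given the responses, the signs are independent. When $|x_i|\in[h,h+1]$, each sign has probability at least $\frac12e^{-2|\mu|(h+1)}$.

Let $L=\lceil4\tau/h^2\rceil$ and $m=4L+2$. Divide the observations in this range into consecutive blocks of length $m$, ignoring any remainder. Mark a block if its signs form the six runs

$$(+)^L\ (-)^L\ (+)\ (-)\ (+)^L\ (-)^L.$$

For a sufficiently large constant $h\ge3$ and all large $n$, each block is marked with conditional probability at least $n^{-\epsilon}$. Whp, there are $N\ge n^{1-2\epsilon}$ marked blocks.

In each marked block, replace all magnitudes with the first one, say $g\in[h,h+1]$. Call the resulting vector $x'$. The ranges of the magnitudes within the blocks have total length at most one, so $\|x-x'\|^2\le m$.

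*Step 2. Ties.* Optimal schemes for $x'$ correspond to minimizers of

$$\|x'-f\|^2+\tau\,\#\{i:f_i\ne f_{i+1}\}.$$

Some minimizer is constant on each run of every marked block. Indeed, on such a run we can replace $f$ by whichever of its values there is nearest to $x'$, without increasing either term.

This minimizer cannot take the same value on two long runs of opposite sign in one block. Doing so costs at least $2Lh^2\ge8\tau$, whereas setting $f=x'$ on the block adds at most seven jumps. It therefore cuts after run 1, before run 6, and at least once between runs 2 and 5.

Consider the middle four runs. A single cut after run 2 or after run 4 leaves the same residual sum of squares, $4g^2(L+1)/(L+2)$. A single cut after run 3 leaves the larger amount $8g^2L/(L+1)$. Further cuts are worse once $\tau>4(h+1)^2$.

There are thus $2^N$ optimal schemes obtained by independent choices in the marked blocks. Their fitted vectors have the form $f^{(0)}+\sum_{j=1}^N\pm f^{(j)}$. The vectors $f^{(1)},\dots,f^{(N)}$ have disjoint supports, and $\|f^{(0)}\|\le\|x'\|$. The two central fitted values of a block switch between $\pm gL/(L+2)$, so $\|f^{(j)}\|\ge1$ for $j\ge1$.

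*Step 3. Breaking the ties.* Let $w=\mathbf Ze$ for a unit vector $e\perp\beta$. Choose the scheme $\mathcal S$ whose signs agree with those of the $w^\top f^{(j)}$. Since $w$ is standard normal and independent of $x'$,

$$w^\top(\Pi_{\mathcal S}-\Pi_0)x'=\sum_{j=1}^N|w^\top f^{(j)}|+O_p(\sqrt n)\ge N/2\quad\text{whp}.$$

Take $t=n^{-3\epsilon}$. Replacing $x$ with $x'$ changes the centered criterion of every scheme, at $x$ or at $x+tw$, by at most $O_p(\sqrt{nm})$. Therefore

$$J(\beta+te)\ge J(\beta)+tN-O_p(\sqrt{n\log n}).$$

Normalizing $\beta+te$ changes $J$ by $O_p(nt^2+\sqrt n)=O_p(n^{1-6\epsilon})$. Hence $J(\hat a)-J(\beta)\ge n^{1-5\epsilon}/2$ whp. By evenness and the Lipschitz bound, this difference is at most $O_p(n)(\|Q\hat a\|+n^{-1/2})$. Thus $\|Q\hat a\|\ge n^{-6\epsilon}$ whp, for arbitrarily small $\epsilon$. ∎
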